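\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\setenumerate[1]{label={(\alph{enumi})}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Alg}{\mathcal{B}_\varepsilon}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Deterministic Price of\\
Near-Perfect Consistency in Online Metric Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider deterministic online metric matching with $k\ge2$ servers and one predicted server per
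request. Ali proved that, for fixed $k$ and $\eps\downarrow0$, the best robustness of a
$(1+\eps)$-consistent algorithm is asymptotic to $2^k/\eps^{k-1}$, both on the real line and in
general metrics. We give a short, self-contained proof. Our algorithm takes a nearest free server
whenever this keeps the total cost of such moves within an $\eps/2$ fraction of the predicted cost.
Its analysis consists of one exchange lemma and one linear recurrence. Like Ali's algorithm, it is
within a factor $1+\eps$ of the predicted matching whenever no server is predicted twice.

The shorter argument also gives a sharper bound. For all $k\ge2$ and $0<\eps\le1/2$ it meets Ali's
lower bound, so on this range the optimal deterministic robustness in both settings is exactly
$1+\sum_{j=1}^{k-1}2^{j+1}/\eps^j$.
\end{abstract}

\section{Introduction}

An instance of online metric matching consists of $k$ servers in a metric space, given at the
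start, and $k$ requests, revealed in sequence. An algorithm assigns each request on arrival to an
unused server and pays the distance between them. Its total cost is measured against the cost
$\OPT$ of a cheapest perfect matching.

We work with action predictions~\cite{ACEPS23} in the form studied by Ali~\cite{Ali26}: the request
$r_t$ comes with a suggested server $p_t$. The \emph{consistency} of an algorithm is its worst ratio
to $\OPT$ when the suggestions form an optimal matching, and its \emph{robustness} is its worst
ratio over all inputs. Write $R_k(c)$ for the optimal robustness of deterministic $c$-consistent
algorithms in general metrics, and $R_k^{\R}(c)$ for the same quantity on the real line. Put
\[
L_k(\eps)=1+2\sum_{j=1}^{k-1}\Bigl(\frac2\eps\Bigr)^{j}.
\]
The main result of~\cite[Theorems 2 and 4]{Ali26} is that, for $k\ge2$,
\begin{equation}\label{eq:main}
L_k(\eps)\le R_k^{\R}(1+\eps)\le R_k(1+\eps)\le1+2\Bigl(\frac2\eps+3\Bigr)^{k-1},
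\end{equation}
where the lower bound holds for all $\eps>0$ and the upper bound for $0<\eps\le1$. Hence, for fixed
$k\ge2$,
\begin{equation}\label{eq:limit}
\lim_{\eps\downarrow0}\eps^{k-1}R_k^{\R}(1+\eps)
=\lim_{\eps\downarrow0}\eps^{k-1}R_k(1+\eps)=2^k.
\end{equation}
The algorithm behind~\eqref{eq:main} also pays at most $(1+\eps)\sum_td(r_t,p_t)$ when the
predictions are distinct. We prove all of these statements using a simpler algorithm.

\subsection{Results}

\paragraph{General metrics.}
The upper bound is attained by an algorithm $\Alg$ that is greedy within a budget.

\begin{theorem}[upper bound; Theorems~\ref{thm:consistency} and~\ref{thm:robustness}]
\label{intro:upper}
For every $k\ge1$, every $\eps>0$ and every metric space, the deterministic algorithm $\Alg$ pays at
most $(1+\eps)\sum_td(r_t,p_t)$ on inputs with pairwise distinct predictions, and is therefore
$(1+\eps)$-consistent. On all inputs,
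\[
\cost(\Alg)\le L_k\bigl(\min\{\eps,\tfrac12\}\bigr)\,\OPT .
\]
For $\eps\le1$ this factor is at most $1+2(2/\eps+3)^{k-1}$.
\end{theorem}

\paragraph{The exact trade-off.}
Together with the lower bound, which we reprove as Theorem~\ref{thm:lower}, this
gives~\eqref{eq:main} and~\eqref{eq:limit}. Ali asks whether $L_k(\eps)$ is the exact
value~\cite[Section 8]{Ali26}. For $\eps\le1/2$ the answer is yes.

\begin{theorem}[exact value; Corollary~\ref{cor:bounds} and Proposition~\ref{prop:small}]
\label{intro:exact}
For every $k\ge2$ and $0<\eps\le1/2$,
\[
R_k^{\R}(1+\eps)=R_k(1+\eps)=L_k(\eps).
\]
The equalities extend to $0<\eps\le2$ when $k=2$, and to $0<\eps\le\sqrt3-1$ when $k=3$.
\end{theorem}

Equality was previously known for $k=2$ and $\eps\le2$, and on the real line for $k=3$ and
$\eps\le\sqrt{13}-3$~\cite[Theorems 11 and 25]{Ali26}.

\subsection{Techniques}

\paragraph{The lower bound.}
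The instances are Ali's, translated and scaled so that the first request is at $0$ and the final
optimum is $1$. We evaluate them with the signed-displacement identity that Ali uses for randomised
algorithms~\cite[Appendix A]{Ali26}. Only the presentation of this part is new.

\paragraph{The upper bound.}
Forcing an edge into a matching, by exchanging two servers, raises the cost by at most twice the
length of that edge. We apply this fact to two matchings. For the predicted matching, it shows that
greedy moves of total length $G$ add at most $2G$ to the predicted cost $H$. We may therefore be
greedy as long as $2G\le\eps H$. For an optimal matching, it shows that some free server lies within
$\OPT+T$ of the current request, where $T$ is the cost paid so far. If a greedy move is refused, then
$H$ is small in terms of $G$ and this distance, so following the predictions is affordable. For
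$\eps\le1/2$, either kind of step multiplies $\OPT+T+2G$ by at most $2/\eps$ and adds at most $\OPT$.
The server locations in the lower bound are governed by the same recurrence.

\subsection{Related work}

Without predictions, the optimal deterministic ratio in general metrics is
$2k-1$~\cite{KP93,KMV94}, and the greedy algorithm has ratio $2^k-1$~\cite{KP93}. The estimate
$\OPT+T$ for the distance to a free server is the classical one behind the greedy bound. It also
appears in~\cite{Ali26}, and the exchange argument by which we obtain it is of a standard kind.

Antoniadis, Coester, Eli\'a\v{s}, Polak and Simon~\cite{ACEPS23} follow a prediction through a
matching between the actual and the predicted free servers; see also~\cite{SV26}. Our permutation
$\pi_t$ serves this purpose. The idea of paying for deviations from a budget of $\eps$ times the
predicted cost is taken from~\cite{Ali26}, as is the observation that the forced last move saves a
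power of $1/\eps$. For the $k$-server problem, Chen, Liang, Wang and Xin~\cite{CLWX26} use a related
rule when $k=2$: move the nearer server if the resulting excess fits a budget.

\paragraph{Comparison with prior work.}
The proof in~\cite{Ali26} is the only earlier proof of~\eqref{eq:main} that we know. Its algorithm
recomputes a minimum-cost matching between two sets of free servers, tests the excess of every free
server against the budget, and changes mode once a prediction repeats. Its analysis uses a four-case
potential argument, an alternating path, two prefix inequalities, two coupled polynomial recurrences
and a simultaneous induction that bounds them~\cite[Theorems 20, 21, 31 and Lemmas 30, 32]{Ali26}.

We consider only two candidate servers per request, and charge a greedy move twice its length
whatever its true excess. With this cruder charge, Lemma~\ref{lem:exchange} contains all the geometry
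needed for both guarantees, and one recurrence finishes the proof. Our upper bounds concern $\Alg$
and say nothing new about Ali's algorithm. The randomised results of~\cite{Ali26} are separate
theorems, which we do not treat.

\subsection{Organisation}

Section~\ref{sec:prelim} gives the definitions and the exchange lemma. Sections~\ref{sec:lower}
and~\ref{sec:algorithm} prove the lower and upper bounds, which completes the proof
of~\eqref{eq:main} and~\eqref{eq:limit}. Section~\ref{sec:small} widens the range of exactness for
two and three servers, and Section~\ref{sec:discussion} states what remains open.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Model.}
Let $S$ be a set of $k$ labelled servers in a metric space $(X,d)$; several may share a location. At
step $t=1,\dots,k$ the algorithm sees a request $r_t\in X$ and a prediction $p_t\in S$. It then picks
a \emph{free} server $w_t\in S\setminus\{w_1,\dots,w_{t-1}\}$. We write
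\[
T_t=\sum_{i\le t}d(r_i,w_i),
\qquad
g_t=\min\bigl\{d(r_t,s):s\in S\setminus\{w_1,\dots,w_{t-1}\}\bigr\}
\]
for the cost so far and the distance to a nearest free server. The predictions are \emph{perfect} if
they are pairwise distinct and $\sum_td(r_t,p_t)=\OPT$. An algorithm is \emph{$c$-consistent} if
$T_k\le c\,\OPT$ for all inputs with perfect predictions, and \emph{$\rho$-robust} if
$T_k\le\rho\,\OPT$ for all inputs. Then $R_k(c)$ is the infimum of those $\rho$ for which a
deterministic algorithm has both properties for every metric space and every placement of $k$
servers. Restricting the space to $\R$ defines $R_k^{\R}(c)$, so $R_k^{\R}(c)\le R_k(c)$.

\paragraph{Exchanges.}
Let $p_1,\dots,p_k$ be any ordering of $S$, viewed as a plan to match $r_t$ to $p_t$. When an
algorithm takes a server other than the planned one, we let the two servers trade places in the plan.
Formally, define permutations $\pi_t$ of $S$ and \emph{planned servers} $b_t$ by
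\begin{equation}\label{eq:plan}
\pi_0=\mathrm{id},\qquad b_t=\pi_{t-1}(p_t),\qquad \pi_t=(b_t\ w_t)\circ\pi_{t-1},
\end{equation}
where $(b\ w)$ is the transposition of $b$ and $w$, or the identity if $b=w$. Note that $b_t$ depends
only on $p_1,\dots,p_t$ and $w_1,\dots,w_{t-1}$.

\begin{lemma}[exchange]\label{lem:exchange}
For every algorithm, every ordering $p_1,\dots,p_k$ of $S$ and every $t$, the server $b_t$ is free at
step $t$, and
\[
T_{t-1}+d(r_t,b_t)\le\sum_{i\le t}d(r_i,p_i)+2\sum_{i<t:\ w_i\ne b_i}d(r_i,w_i).
\]
\end{lemma}

\begin{proof}
We first show by induction that $\pi_t(p_i)=w_i$ for all $i\le t$. If this holds for $t-1$, then
$b_t\notin\{w_1,\dots,w_{t-1}\}$ because $\pi_{t-1}$ is injective. So $b_t$ is free, and
$(b_t\ w_t)$ fixes $w_1,\dots,w_{t-1}$ and sends $b_t$ to $w_t$, as required.

Now fix $t$ and let $C_i=\sum_{j\le t}d(r_j,\pi_i(p_j))$. The left side of the claim is $C_{t-1}$,
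and the first sum on the right is $C_0$. Let $1\le i<t$. If $w_i=b_i$, then $C_i=C_{i-1}$. Otherwise
the partner of $r_i$ changes from $b_i$ to $w_i$, and the partner of at most one other request
changes, from $w_i$ to $b_i$. Two uses of the triangle inequality give
\[
C_i-C_{i-1}\le d(r_i,w_i)-d(r_i,b_i)+d(w_i,b_i)\le2\,d(r_i,w_i).
\]
Sum over $i<t$.
\end{proof}

Take the ordering in Lemma~\ref{lem:exchange} to be an optimal matching. Then
$T_{t-1}+g_t\le\OPT+2T_{t-1}$, so every algorithm satisfies
\begin{equation}\label{eq:nearest}
g_t\le\OPT+T_{t-1}.
\end{equation}
At the last step only one server is free. Hence also
\begin{equation}\label{eq:last}
T_k=T_{k-1}+g_k\le\OPT+2T_{k-1}.
\end{equation}

\section{Lower bound for a general number of servers}\label{sec:lower}

\begin{theorem}[lower bound; Ali~\cite{Ali26}]\label{thm:lower}
For all $k\ge2$ and $\eps>0$ we have $R_k^{\R}(1+\eps)\ge L_k(\eps)$.
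\end{theorem}

\begin{proof}
Since $|s-r|=(s-r)+2\max\{r-s,0\}$, a perfect matching on the line costs $\Delta+2N$. Here $\Delta$
is the sum of the server locations minus the sum of the request locations, and $N$ is the total
length of the edges whose server lies to the left of its request.

Fix $0<\lambda<2/\eps$, and let $a_0=0$ and $a_j=\lambda(a_{j-1}+1)=\lambda+\dots+\lambda^j$. Place
the servers at $-1,a_1,\dots,a_{k-1}$. Give a deterministic $(1+\eps)$-consistent algorithm the
requests $a_0,a_1,\dots,a_{k-1}$, with respective predictions $a_1,\dots,a_{k-1},-1$.

Suppose that it takes the server $-1$ at a step $j<k$. Replace the remaining requests by
$-1,a_{j+1},\dots,a_{k-1}$, each predicted to use the server at its own location. The first $j$ moves
are unaffected. The new input has $\Delta=a_j$, and its predictions form a matching with $N=0$, so
they are perfect and $\OPT=a_j$. The algorithm has matched $a_{j-1}$ to $-1$, so it pays at least
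\[
a_j+2(a_{j-1}+1)=(1+2/\lambda)\,a_j>(1+\eps)\,\OPT,
\]
a contradiction.

On the original input the algorithm therefore matches the last request $a_{k-1}$ to $-1$. There
$\Delta=-1$, so it pays at least $-1+2(a_{k-1}+1)=1+2a_{k-1}$. Matching $a_0$ to $-1$ and every other
request to its own location costs $1=|\Delta|$, so $\OPT=1$. Finally, $1+2a_{k-1}\to L_k(\eps)$ as
$\lambda\uparrow2/\eps$.
\end{proof}

\section{The deterministic algorithm}\label{sec:algorithm}

\paragraph{The algorithm.}
Fix $\eps>0$ and put $q=2/\eps$. Ties are broken by a fixed order on $S$. If $p_t$ is one of
$p_1,\dots,p_{t-1}$, the algorithm $\Alg$ first overwrites it with the least server that is not. This
alters neither $\OPT$ nor any input with distinct predictions. From now on, $p_1,\dots,p_k$ is
therefore an ordering of $S$.

The algorithm keeps the plan~\eqref{eq:plan}, the predicted cost $H_t=\sum_{i\le t}d(r_i,p_i)$, and
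the total cost $G_t$ of its greedy steps, with $G_0=0$. Step $t$ is one of the following.
\begin{enumerate}
\item \emph{Greedy step.} If $q(G_{t-1}+g_t)\le H_t$, take a nearest free server and set
$G_t=G_{t-1}+g_t$.
\item \emph{Planned step.} Otherwise take $b_t$ and set $G_t=G_{t-1}$.
\end{enumerate}
By Lemma~\ref{lem:exchange}, the server $b_t$ is free. Since $w_i\ne b_i$ only at greedy steps, the
lemma also gives
\begin{equation}\label{eq:follow}
T_t\le H_t+2G_{t-1}\qquad\text{whenever }w_t=b_t.
\end{equation}

\begin{theorem}[consistency]\label{thm:consistency}
For every $k\ge1$, every $\eps>0$ and every metric space,
$\cost(\Alg)\le(1+\eps)\sum_td(r_t,p_t)$ on all inputs with pairwise distinct predictions. In
particular, $\Alg$ is $(1+\eps)$-consistent.
\end{theorem}

\begin{proof}
As $H_t$ is nondecreasing, the test in (a) keeps $qG_t\le H_t$ for all $t$. Only one server is free
at the last step, so $w_k=b_k$. By~\eqref{eq:follow}, $T_k\le H_k+2G_{k-1}\le(1+\eps)H_k$. For
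perfect predictions, $H_k=\OPT$.
\end{proof}

\begin{theorem}[robustness]\label{thm:robustness}
Let $k\ge1$, $\eps>0$ and $\mu=\max\{2/\eps,4\}$. In every metric space, $\Alg$ has robustness at
most
\[
1+2\sum_{j=1}^{k-1}\mu^j=L_k\bigl(\min\{\eps,\tfrac12\}\bigr).
\]
For $\eps\le1$ this is at most $1+2(2/\eps+3)^{k-1}$.
\end{theorem}

\begin{proof}
Let $U_t=\OPT+T_t+2G_t$. By~\eqref{eq:nearest},
\[
g_t+2G_{t-1}\le U_{t-1}.
\]
At a greedy step, $U_t=U_{t-1}+3g_t\le4U_{t-1}$. At a planned step we have $H_t<q(G_{t-1}+g_t)$,
so~\eqref{eq:follow} and $q+4\le2\mu$ give
\[
U_t\le\OPT+H_t+4G_{t-1}
\le\OPT+qg_t+(q+4)G_{t-1}
\le\OPT+\mu\,(g_t+2G_{t-1}).
\]
In both cases
\[
U_t\le\OPT+\mu\,U_{t-1}.
\]
Since $U_0=\OPT$, it follows that $U_{k-1}\le(1+\mu+\dots+\mu^{k-1})\OPT$. By~\eqref{eq:last},
$T_k\le2U_{k-1}-\OPT$, which gives the first claim. If $\eps\le1$, then $\mu\le q+2$, and the
binomial theorem gives $\sum_{j=1}^{k-1}\mu^j\le(\mu+1)^{k-1}\le(q+3)^{k-1}$.
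\end{proof}

\begin{corollary}[deterministic bounds]\label{cor:bounds}
Let $k\ge2$. Then~\eqref{eq:main} holds for $0<\eps\le1$, and
$R_k^{\R}(1+\eps)=R_k(1+\eps)=L_k(\eps)$ for $0<\eps\le1/2$. In particular,~\eqref{eq:limit} holds.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:lower}, \ref{thm:consistency} and~\ref{thm:robustness} give the first two
statements. For the last, $\eps^{k-1}L_k(\eps)$ is a polynomial in $\eps$ with constant term $2^k$.
\end{proof}

\section{Two and three servers}\label{sec:small}

This section is not needed for Corollary~\ref{cor:bounds}. For small $k$, bounding $T_t$ and $G_t$
separately shows that $\Alg$ stays optimal beyond $\eps=1/2$. By~\eqref{eq:nearest}, a greedy step
has $T_t\le\OPT+2T_{t-1}$. By~\eqref{eq:nearest} and~\eqref{eq:follow}, a planned step has
\begin{equation}\label{eq:step}
T_t\le q(\OPT+T_{t-1})+(q+2)G_{t-1}.
\end{equation}
Thus~\eqref{eq:step} holds at every step if $q\ge2$, and at the first step if $q\ge1$.

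\begin{proposition}[exact values for two and three servers]\label{prop:small}
We have $R_k^{\R}(1+\eps)=R_k(1+\eps)=L_k(\eps)$ if $k=2$ and $0<\eps\le2$, and also if $k=3$ and
$0<\eps\le\sqrt3-1$.
\end{proposition}

\begin{proof}
By~\eqref{eq:last} and Theorems~\ref{thm:lower} and~\ref{thm:consistency}, it is enough to show that
$T_{k-1}\le(q+\dots+q^{k-1})\OPT$. For $q\ge1$, inequality~\eqref{eq:step} gives $T_1\le q\,\OPT$,
which settles $k=2$.

For $k=3$ the assumption reads $q\ge1+\sqrt3$. If the first step is planned, then $G_1=0$
and~\eqref{eq:step} gives $T_2\le(q+q^2)\OPT$. If it is greedy, then $T_1=G_1\le\OPT$
and~\eqref{eq:step} gives $T_2\le(3q+2)\OPT$. This is at most $(q+q^2)\OPT$ because $(q-1)^2\ge3$.
\end{proof}

\begin{remark}[the polynomial bound]
For $0<\eps\le1$, Ali derives the upper bound in~\eqref{eq:main} from the finer bound
$1+2P_{k-1}$~\cite[Theorem 31]{Ali26}, where $P_0=Q_0=0$ and
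\[
P_t=(q+1)P_{t-1}+(1+q/2)Q_{t-1}+q,\qquad Q_t=Q_{t-1}+2P_{t-1}+2.
\]
The algorithm $\Alg$ satisfies this bound too. Indeed,~\eqref{eq:step} and
$G_t\le G_{t-1}+T_{t-1}+\OPT$ give $T_t\le P_t\OPT$ and $2G_t\le Q_t\OPT$ by induction, and
then~\eqref{eq:last} applies.
\end{remark}

\section{Discussion and open problems}\label{sec:discussion}

\paragraph{Summary of bounds.}
For $k\ge2$ and $0<\eps\le1/2$, the optimal deterministic robustness is $L_k(\eps)$, and the real
line is already a worst-case metric. On this range the value lies between $2^k/\eps^{k-1}$ and
$\frac43\cdot2^k/\eps^{k-1}$, by summing the geometric series.

\paragraph{Open problems.}
\begin{itemize}
\item \emph{The range of exactness.} For which $\eps>1/2$ is $R_k(1+\eps)=L_k(\eps)$? Some
restriction is needed: for $k\ge2$ and $\eps>2$, the value $L_k(\eps)$ is below the prediction-free
lower bound $2k-1$ of~\cite{KP93,KMV94}.
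\item \emph{Three servers.} Ali conjectures that $R_3^{\R}(1+\eps)=L_3(\eps)$ for all
$0<\eps\le1$~\cite[Conjecture 28]{Ali26}. Proposition~\ref{prop:small} leaves the interval
$\sqrt3-1<\eps\le1$ unresolved.
\end{itemize}

\end{document}
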